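# Random Sections of High Dimensional PDEs: Sharp Dimension Reduction and a Sliced Inf–Sup Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a parabolic convection–diffusion–reaction problem with Dirichlet data, on any bounded open subset of $\mathbb R^d$, is approximated by the same problem with rescaled diffusion on a random low-dimensional section. Suppose that the diffusion is constant and isotropic, the reaction is Lipschitz, and the drift is Lipschitz with values in an $r$-dimensional subspace. Then sections of dimension $k+r$, $k\ge3$, reproduce the solution with relative mean square error at most $2/(k-2)$ in a time-weighted energy norm, independently of the dimension, the domain and the viscosity. We find the optimal constant and show that none exists for $k\le2$.

For equations with a strongly monotone Lipschitz flux and Lipschitz lower order terms, a section solve with $k=3$ can replace the dual network of an inf–sup solver. It gives two-sided error estimates and a globally convergent training method, for networks with fixed hidden layers and for wide two-layer networks kept near their initialization. Work is counted in section solves. On convex domains, planar sections also determine the $H^{1/2}$ trace seminorm and an $H^{2,1}$ error for the heat equation up to absolute constants.

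## 1. Introduction

A neural solver in high dimension sees its equation through samples. The norms that match the residuals to the energy error, however, are a dual norm in the interior and a fractional norm on the boundary. Neither is an average of values at single points.

Chen and Liu [3], extending Huo and Liu [13], enforce the equation through a Lagrange multiplier represented by a second network. For linear convection–diffusion problems they bound the error by an approximation error, a sampling error and an optimization gap. Three difficulties remain. They give up the natural boundary norm $H^{3/2,3/4}$ as impractical, and their analysis of its $H^{1/2}$ substitute uses tensor grids and more than $d/2$ derivatives. They do not show that the gap tends to zero. They treat nonlinear equations only numerically in their study of the error.

This paper shows that neither the multiplier nor the boundary norm has to be computed in dimension $d$. In the simplest case, choose a random $k$-plane through a random point of the domain, replace $\Delta$ by $d/k$ times the Laplacian of that plane, and solve on the section with the original data. The result is within relative root mean square distance $\sqrt{2/(k-2)}$ of the true solution. This is a statement of Johnson–Lindenstrauss type [15] for boundary value problems. Applied to the error of a network, the same argument leads to a new solver for which all three difficulties can be addressed.

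### 1.1. Related work

**Correct residual norms.** Bonito, DeVore, Petrova and Siegel [2] discretize dual and fractional norms on grids. Monsuur, Smeets and Stevenson [19] evaluate them with adversarial networks and obtain quasi-optimality when the adversary is rich enough and the minimax problem is solved. Cortés Castillo, Dahmen and Gopalakrishnan [6] give two-sided estimators for monotone elliptic problems, using conforming trial functions or a mesh. Here the trial functions need not satisfy the boundary condition, and the $d$-dimensional domain is never meshed.

**Convergence of training.** Sirignano, Spiliopoulos and Cohen [24] prove global convergence of residual minimization for semilinear elliptic equations as width and time tend to infinity. Their boundary condition is built into the network, and no rate is given. The use of monotonicity in place of a gradient structure appears in [5]. Our linearization of wide networks is the standard one [4, 23].

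**Randomization in high dimension.** Walk on spheres [20] and multilevel Picard methods [14] compute point values from random paths. Hu et al. [12] subsample coordinates in the residual of a network. These methods do not solve a boundary value problem on a section. Our update is a relative of randomized subspace correction [10].

**Sections.** On a ball, a harmonic function equals the average of the harmonic extensions of its boundary values to chords or to $k$-dimensional sections. This is Malmheden's theorem and its extension by Agranovsky, Khavinson and Shapiro [1], the closest precedent we know. Mattila [17] compares the capacity of a set with capacities of its sections. We know of no earlier dimension-free comparison of solutions on general domains.

### 1.2. Problem Formulation and Sliced Framework

Let $\Omega\subset\mathbb R^d$ be bounded and open, let $\Omega_T=\Omega\times(0,T)$, and let $\Gamma$ be the parabolic boundary. For $f\in L^2(\Omega_T)$ and $g\in H^1(\Omega_T)$ consider

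$$\mathcal F[u]:=u_t+\mathbf b\cdot\nabla u-\operatorname{div}\mathbf a(\nabla u)+N(u)+c(u,\nabla u)=f\ \text{ in }\Omega_T,\qquad u=g\ \text{ on }\Gamma. \tag{1.1}$$

The functions $\mathbf a,N,c$ may also depend measurably on $(x,t)$, and they vanish when their displayed arguments do. We assume the following, with $\epsilon>0$, $0<\alpha\le1$ and $\lambda_0,\ell\ge0$.

- **(A1)** The flux $\mathbf a(\xi)$ is Lipschitz in $x$, uniformly in $t$ and in bounded sets of $\xi$, and
$$(\mathbf a(\xi)-\mathbf a(\xi'))\cdot(\xi-\xi')\ge\max\{\alpha\epsilon|\xi-\xi'|^2,\ \epsilon^{-1}|\mathbf a(\xi)-\mathbf a(\xi')|^2\}.$$
- **(A2)** The drift $\mathbf b(x,t)$ and its spatial gradient are bounded, and $\mathbf b$ takes values in a fixed subspace $E_0$ of dimension $r\ge0$. The function $N$ is uniformly Lipschitz in $u$, and $\partial_uN-\frac12\operatorname{div}\mathbf b\ge-\lambda_0$.
- **(A3)** $|c(s,\xi)-c(s',\xi')|^2\le\ell\,(T^{-1}|s-s'|^2+\epsilon|\xi-\xi'|^2)$.

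The *model case* is $\mathbf a(\xi)=\epsilon\xi$ and $c=0$, with $\alpha=1$ and $\ell=0$.

Let $n=d-r$ and $1\le k<n$. Let $E$ be a uniformly distributed $k$-dimensional subspace of $E_0^\perp$, and let $P_0,P$ be the orthogonal projections onto $E_0,E$. Put

$$F=E_0\oplus E,\qquad A=P_0+\frac nkP,\qquad \kappa=\frac{k(n-2)}{n(k-2)}\quad(k\ge3).$$

Then $\mathbb EA=I$ and $1\le\kappa\le k/(k-2)\le3$. A *random section* is $S=\Omega\cap(x_0+F)$, where $x_0$ is uniform in $\Omega$ and independent of $E$. With $\lambda=T^{-1}+\lambda_0+2\ell/\alpha$, define

$$(v,v')_S=\frac1{|S|}\int_S\Big[\tfrac12e^{-2\lambda T}v(T)v'(T)+\int_0^Te^{-2\lambda t}\big(T^{-1}vv'+\epsilon A\nabla v\cdot\nabla v'\big)dt\Big]dx \tag{1.2}$$

and $\langle v,v'\rangle_{\mathcal E}=\mathbb E(v,v')_S$. The associated norms are $\|\cdot\|_S$ and $\|\cdot\|_{\mathcal E}$, and the functions may depend on $E$.

By Fubini's theorem, averaging over $x_0$ turns $|S|^{-1}\int_S$ into $|\Omega|^{-1}\int_\Omega$. So if $v$ does not depend on $E$, then $\|v\|_{\mathcal E}$ is its usual energy norm per unit volume, with the time weight $e^{-2\lambda t}$.

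Call $U\in H^1(\Omega_T)$ *admissible* if $\operatorname{div}\mathbf a(\nabla U)\in L^2(\Omega_T)$. Every network with smooth activation is admissible. The *sliced corrector* $w=w[U]$ solves

$$w_t+\mathbf b\cdot\nabla w-\epsilon\operatorname{div}(A\nabla w)+N(U+w)-N(U)=f-\mathcal F[U],\qquad w=g-U\ \text{ on }\Gamma. \tag{1.3}$$

All spatial derivatives of $w$ here are tangent to $F$. Hence (1.3) is a separate problem in $k+r$ space dimensions on each section.

### 1.3. Theoretical Foundations

The main tool writes any square integrable flux as the mean of fluxes that are tangent to the sections and have the same divergence. Comparing solutions through fluxes of equal divergence goes back to Prager and Synge [22]. Our Fourier computation is related, by duality, to velocity averaging [9]. Averaging over subspaces to obtain dimension-free bounds is familiar from Stein and Strömberg [25]. For planar sections we use Gaffney's inequality [7, 18] and the Douglas integral [8] instead.

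### 1.4. Main Contributions

- **Dimension reduction.** In the model case with $k\ge3$, the solution $W$ on a random section satisfies $\|W-u\|_{\mathcal E}^2\le(\kappa-1)\|u\|_{\mathcal E}^2$, where $\kappa-1\le2/(k-2)$. The constant is optimal on every domain (Theorem 4).
- **Nonlinear error control.** Under (A1)–(A3) with $k\ge3$, the corrector of any admissible $U$ is comparable in norm to $u-U$ and makes a uniformly acute angle with it. The constants depend only on $\alpha$ (Theorem 3).
- **Training.** One section solve per step gives a quasi-optimal error plus an $O(1/m)$ term in mean square after $m$ steps, when hidden layers are fixed. For two-layer networks of width $p$ kept near initialization, the additional term is $O(1/p)$ (Theorem 5, Corollary 6).
- **Boundary norms.** Three-dimensional sections determine the $H^{-1}$ norm and the trace seminorm on every domain. On convex domains, planes suffice for the trace seminorm and for an $H^{2,1}$ error of the heat equation (Theorems 2, 7 and 9).

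### 1.5. Organization of the Paper

Section 2 contains the flux decomposition and the sliced inf–sup formulation. Section 3 gives the algorithm, Section 4 the main estimates, and Section 5 the training bounds. Section 6 treats convex domains, and Section 7 discusses limitations.

## 2. Problem Setup and Reformulation

### 2.1. Representative PDE Examples

- **Convection–diffusion.** For a constant drift, as in the experiments of [3], take $r=1$ and $\lambda=1/T$. With $k=3$ the sections are four-dimensional, and the time weight lies in $[e^{-2},1]$ for all $\epsilon$ and $\mathbf b$. An arbitrary bounded drift can be placed in $c$, at the price $\ell=\|\mathbf b\|_\infty^2/\epsilon$.
- **Reaction–diffusion.** If $|u|\le u_{\max}$, extend $N$ by constants outside that range. The reactions $N=-u^2$ and $N=5u^3-5u$ then have $\lambda_0=2u_{\max}$ and $\lambda_0=5$. The Lipschitz constant of $N$ enters no estimate.
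- **Quasilinear diffusion.** A flux with monotonicity constant $a_0$ and Lipschitz constant $a_1$ satisfies the inequality in (A1) with $\epsilon=a_1^2/a_0$ and $\alpha=a_0^2/a_1^2$.

### 2.2. Problem Reformulation and Equivalence

Write $A^+=P_0+\frac knP$ for the inverse of $A$ on $F$.

**Lemma 1.** *Let $k\ge3$ and $\sigma\in L^2(\Omega;\mathbb R^d)$. There is a measurable family $\sigma_E\in L^2(\Omega;F)$, defined for almost every $E$ and linear in $\sigma$, such that*

$$\operatorname{div}\sigma_E=\operatorname{div}\sigma\ \text{ in }\Omega,\qquad\mathbb E\sigma_E=\sigma,\qquad\mathbb E\int_\Omega A^+\sigma_E\cdot\sigma_E\le\kappa\int_\Omega|\sigma|^2. \tag{2.1}$$

*Proof.* Extend $\sigma$ by zero. It suffices to prove (2.1) on $\mathbb R^d$ and then restrict to $\Omega$. Write $\sigma=P_0\sigma+\sigma'$.

At a given frequency, let $\omega$ be the unit vector in the direction of its $E_0^\perp$ component. Decompose the Fourier transform as $\widehat{\sigma'}=s\omega+\tau$ with $\tau\cdot\omega=0$. Let $P'$ be the projection onto $E\cap\omega^\perp$. Define $\sigma_E=P_0\sigma+\sigma_E'$ by

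$$\widehat{\sigma'_E}=s\,\frac{P\omega}{|P\omega|^2}+\frac{n-1}{k-1}\,P'\tau. \tag{2.2}$$

This matrix multiplier is real and even, so $\sigma_E'$ is real. It takes values in $E$, and $\omega\cdot\widehat{\sigma_E'}=s$. Hence the divergence is unchanged.

The variable $|P\omega|^2$ has the Beta$(k/2,(n-k)/2)$ law, so

$$\mathbb E|P\omega|^{-2}=\frac{n-2}{k-2}. \tag{2.3}$$

The mean of $P\omega/|P\omega|^2$ is fixed by every orthogonal map of $E_0^\perp$ that fixes $\omega$, and its $\omega$ component is $1$. It therefore equals $\omega$. By the same invariance, $E\cap\omega^\perp$ is a uniform $(k-1)$-plane in the $(n-1)$-dimensional space $E_0^\perp\cap\omega^\perp$. So $\mathbb EP'\tau=\frac{k-1}{n-1}\tau$, and $\mathbb E\sigma_E=\sigma$.

The two terms in (2.2) are orthogonal. Thus

$$\frac kn\,\mathbb E|\widehat{\sigma'_E}|^2=\frac kn\Big(\frac{n-2}{k-2}|s|^2+\frac{n-1}{k-1}|\tau|^2\Big)\le\kappa|\widehat{\sigma'}|^2.$$

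Plancherel's theorem and $\kappa\ge1$ finish the proof. ∎

Let $V_E$ be the closure of $C_c^\infty(\Omega)$ for the norm $(\int_\Omega v^2+A\nabla v\cdot\nabla v)^{1/2}$. Then $H_0^1(\Omega)\subset V_E\subset L^2(\Omega)$. By Fubini's theorem, each element of $V_E$ restricts to an element of $H_0^1(S)$ on almost every section.

We first apply the lemma to stationary norms. Take $r=0$. For $\rho\in L^2(\Omega)$ and $\varphi\in H^1(\Omega)$ define

$$\|\rho\|_{-1}^2=\sup_{v\in H_0^1}\int_\Omega(2\rho v-|\nabla v|^2),\qquad \|\rho\|_{-1,k}^2=\mathbb E\sup_{v\in V_E}\int_\Omega(2\rho v-A\nabla v\cdot\nabla v),$$

$$D(\varphi)=\min_{v\in\varphi+H_0^1}\int_\Omega|\nabla v|^2,\qquad D_k(\varphi)=\mathbb E\min_{v\in\varphi+V_E}\int_\Omega A\nabla v\cdot\nabla v.$$

Thus $D$ is the squared $H^{1/2}$ trace seminorm, normalized by harmonic extension.

**Theorem 2.** *On every bounded open set, for $3\le k<d$,*

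$$\|\rho\|_{-1}^2\le\|\rho\|_{-1,k}^2\le\kappa\|\rho\|_{-1}^2,\qquad D_k(\varphi)\le D(\varphi)\le\kappa D_k(\varphi).$$

*Proof.* The $d$-dimensional optimizers are competitors for every $E$, and $\mathbb EA=I$. This gives the first inequality in each pair.

Write $\rho=-\operatorname{div}\sigma$ with $\int|\sigma|^2=\|\rho\|_{-1}^2$. For $v\in V_E$,

$$\int2\rho v=\int2\sigma_E\cdot\nabla v\le\int A^+\sigma_E\cdot\sigma_E+\int A\nabla v\cdot\nabla v.$$

Now (2.1) gives the upper bound for $\|\rho\|_{-1,k}$.

Let $h$ and $h_E$ be the minimizers in $D$ and $D_k$, and apply Lemma 1 to $\sigma=\nabla h$. Then $\operatorname{div}\sigma_E=0$ in $\Omega$ and $h_E-h\in V_E$. Therefore

$$D(\varphi)=\mathbb E\int\sigma_E\cdot\nabla h=\mathbb E\int\sigma_E\cdot\nabla h_E\le\big(\kappa D(\varphi)D_k(\varphi)\big)^{1/2}. \tag{2.4}$$

This is the remaining inequality. ∎

For the Poisson problem $-\Delta u=f$, $u=g$ on $\partial\Omega$, orthogonality gives $\int|\nabla(u-U)|^2=\|\Delta U+f\|_{-1}^2+D(U-g)$. Consider the sliced Lagrangian

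$$\mathcal L_k(U,v)=\tfrac12D_k(U-g)+\mathbb E\int_\Omega\Big((-\Delta U-f)v_E-\tfrac12A\nabla v_E\cdot\nabla v_E\Big),\qquad v_E\in V_E.$$

By Theorem 2, $2\sup_v\mathcal L_3(U,v)$ is within a factor $3$ of the squared energy error in every dimension. The maximization is a three-dimensional Poisson problem on each section. The corrector (1.3) is the evolutionary counterpart, and it treats the interior and boundary residuals together.

## 3. Algorithm

### 3.1. The Sliced Corrector

We interpret (1.1) in the usual weak sense, with $u-g\in L^2(0,T;H_0^1)$ vanishing at $t=0$. In (1.3) we require that $w-(g-U)$ lie in $L^2(0,T;V_E)$, have time derivative in $L^2(0,T;V_E^*)$, and vanish at $t=0$.

After an exponential change of unknown, both problems are monotone and coercive. They therefore have unique solutions [16, Ch. 2]. The energy of $w$ is bounded uniformly in $E$, because $A\le dI$ and the right side is in $L^2$. Galerkin approximations built from fixed test functions depend continuously on $E$, so $w$ is measurable in $E$.

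Test (1.3) with products of a function on $F\times(0,T)$ and a function on $F^\perp$. This shows that on almost every section, $w$ is the unique weak solution of (1.3) posed on that section. Computing it there requires only the coefficients, $U$ and the residuals on the section.

### 3.2. Training

Let $U_\theta$ be a family of admissible networks, differentiable in $\theta$, where $\theta$ ranges over a closed convex set $\Theta$. Let $\Pi_\Theta$ be the Euclidean projection onto $\Theta$.

**Algorithm 1.** Fix $k\ge3$, $\theta_0\in\Theta$, a step size $\eta$ and a number of steps $m$. For $j=0,\dots,m-1$:

1. Draw a new random section $S_j$.
2. Compute an approximation $\tilde w_j$ of $w_j=w[U_{\theta_j}]$ on $S_j\times(0,T)$.
3. Set $\theta_{j+1}=\Pi_\Theta(\theta_j+\eta G_j)$, where $G_j=(\tilde w_j,\nabla_\theta U_{\theta_j})_{S_j}$.

Return $\widehat U=U_{\theta_J}$, with $J$ independent and uniform in $\{0,\dots,m-1\}$.

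## 4. Error Analysis

### 4.1. Error Estimation

**Theorem 3.** *Assume (A1)–(A3) and $3\le k<n$. Let $U$ be admissible, $e=u-U$ and $w=w[U]$. Then*

$$\langle w,e\rangle_{\mathcal E}\ge\tfrac18\max\{\|w\|_{\mathcal E}^2,\ \alpha\|e\|_{\mathcal E}^2\}. \tag{4.1}$$

*In particular, $\frac\alpha8\|e\|_{\mathcal E}\le\|w\|_{\mathcal E}\le8\|e\|_{\mathcal E}$.*

*Proof.* Put

$$z=w-e,\qquad\sigma=\mathbf a(\nabla u)-\mathbf a(\nabla U),\qquad\gamma=c(u,\nabla u)-c(U,\nabla U).$$

Apply Lemma 1 to $\sigma$ at each time. Substitute $f=\mathcal F[u]$ in (1.3) and replace $\operatorname{div}\sigma$ by $\operatorname{div}\sigma_E$. This gives

$$z_t+\mathbf b\cdot\nabla z+N(u+z)-N(u)=\operatorname{div}(\epsilon A\nabla w-\sigma_E)+\gamma. \tag{4.2}$$

Since $z=(w-g+U)-(u-g)$, we have $z\in L^2(0,T;V_E)$ and $z(0)=0$. For almost every $E$ the flux in (4.2) is square integrable and takes values in $F$. Hence $z_t\in L^2(0,T;V_E^*)$, and we may test with $e^{-2\lambda t}z$.

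Write $\mathcal I(\psi)=\mathbb E|\Omega|^{-1}\int_{\Omega_T}e^{-2\lambda t}\psi$. Let $[v,v']$ be the part of $\langle v,v'\rangle_{\mathcal E}$ without gradients, and $[v]^2=[v,v]$. By (A2), the drift and the reaction together contribute at least $-\lambda_0\mathcal I(z^2)$. The choice of $\lambda$ gives

$$[z]^2+\frac{2\ell}\alpha\mathcal I(z^2)+\mathcal I\big((\epsilon A\nabla w-\sigma_E)\cdot\nabla(w-e)\big)\le\mathcal I(\gamma z). \tag{4.3}$$

By (A3) and Young's inequality,

$$\mathcal I(\gamma z)\le\vartheta\alpha\|e\|_{\mathcal E}^2+\frac{2\ell}\alpha\mathcal I(z^2),$$

where $\vartheta=1/8$ in general and $\vartheta=0$ if $c=0$.

Let $M^2=[e]^2+\mathcal I(\sigma\cdot\nabla e)$. By (A1),

$$M^2\ge\alpha\|e\|_{\mathcal E}^2,\qquad M^2\ge[e]^2+\epsilon^{-1}\mathcal I(|\sigma|^2).$$

Because $e$ does not depend on $E$, we have $\mathcal I(\sigma_E\cdot\nabla e)=\mathcal I(\sigma\cdot\nabla e)$. Expanding (4.3) therefore yields

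$$\|w\|_{\mathcal E}^2+(1-\vartheta)M^2-\langle w,e\rangle_{\mathcal E}\le[w,e]+\mathcal I(\sigma_E\cdot\nabla w).$$

By Cauchy–Schwarz and (2.1), the right side is at most

$$\|w\|_{\mathcal E}\big([e]^2+\kappa\epsilon^{-1}\mathcal I(|\sigma|^2)\big)^{1/2}\le\sqrt\kappa\,M\|w\|_{\mathcal E}.$$

We have proved

$$\langle w,e\rangle_{\mathcal E}\ge\|w\|_{\mathcal E}^2+(1-\vartheta)M^2-\sqrt\kappa\,M\|w\|_{\mathcal E}. \tag{4.4}$$

Now use $\kappa\le3$ and $\vartheta\le1/8$. Minimizing the right side over $\|w\|_{\mathcal E}$ shows that it is at least $M^2/8$. Minimizing over $M$ shows that it is at least $\|w\|_{\mathcal E}^2/7$. This proves (4.1), and Cauchy–Schwarz gives the last assertion. ∎

**Remark 1.** A single section gives an unbiased sample $\|w\|_S^2$ of $\|w\|_{\mathcal E}^2$. In the model case, (4.4) shows that the ratio $s=\|w\|_{\mathcal E}/\|e\|_{\mathcal E}$ satisfies $s+1/s\le1+\sqrt3$. The estimator $\|w\|_{\mathcal E}$ is then within a factor $2.3$ of the error, for every admissible $U$.

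### 4.2. Dimension Reduction

**Theorem 4.** *In the model case, assume (A2) and $3\le k<n$. For every admissible $U$,*

$$\|w-e\|_{\mathcal E}^2\le(\kappa-1)\min\{\|e\|_{\mathcal E}^2,\|w\|_{\mathcal E}^2\}.$$

*In particular, let $W$ solve*

$$W_t+\mathbf b\cdot\nabla W-\epsilon\operatorname{div}(A\nabla W)+N(W)=f$$

*on the random section, with initial and boundary data $g$. Then*

$$\|W-u\|_{\mathcal E}^2\le\frac{2(n-k)}{n(k-2)}\,\|u\|_{\mathcal E}^2. \tag{4.5}$$

*For every $\Omega$, $T$ and $\epsilon$, this constant is optimal already for the heat equation. For $k\in\{1,2\}$ and $k<n$, no finite constant works.*

*Proof.* Here $\vartheta=0$ and $M=\|e\|_{\mathcal E}$. With $M'=\|w\|_{\mathcal E}$, inequality (4.4) gives

$$\|w-e\|_{\mathcal E}^2\le2\sqrt\kappa\,MM'-M^2-M'^2\le(\kappa-1)\min\{M^2,M'^2\}.$$

Taking $U=0$ gives (4.5).

For optimality take $\mathbf b=0$, $N=0$ and $g=0$. Fix a unit vector $\omega\in E_0^\perp$ and a nonzero $\phi\in C_c^\infty(\Omega_T)$. Put

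$$u_j=j^{-1}\phi\cos(j\omega\cdot x),\qquad f_j=(\partial_t-\epsilon\Delta)u_j,$$

and let $W_j$ be the corresponding sliced solution. Fix $E$ with $X:=A\omega\cdot\omega>0$. The terms of order $j$ cancel in

$$\big(\partial_t-\epsilon\operatorname{div}A\nabla\big)(W_j-u_j/X)=\psi\sin(j\omega\cdot x)+O(1/j),$$

where $\psi\in C_c^\infty(\Omega_T)$ does not depend on $j$. Moreover,

$$\psi\sin(j\omega\cdot x)=-(jX)^{-1}\operatorname{div}\big(\psi\cos(j\omega\cdot x)A\omega\big)+O(1/j).$$

The forcing thus tends to zero in $L^2(0,T;V_E^*)$. For this $E$, the energy of $W_j-u_j/X$ therefore tends to zero.

The norms $\|u_j\|_{\mathcal E}^2$ converge to some $e_*>0$, and conditionally on $E$ the mean of $\|u_j\|_S^2$ converges to $Xe_*$. By Fatou's lemma and $\mathbb EX=1$,

$$\liminf_{j\to\infty}\frac{\|W_j-u_j\|_{\mathcal E}^2}{\|u_j\|_{\mathcal E}^2}\ge\mathbb E\big[(X^{-1}-1)^2X\big]=\mathbb EX^{-1}-1.$$

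Since $X=\frac nk|P\omega|^2$, this equals $\kappa-1$ for $k\ge3$, by (2.3). For $k\le2$ the Beta integral diverges. ∎

**Remark 2.** For relative root mean square accuracy $\delta$ it suffices to take $k\ge2+2/\delta^2$, however large $d$ is. No smoothness of the boundary is used, and the solution need only have finite energy.

## 5. Error Bounds

Let $K,\beta,\varsigma$ be constants such that, for all $\theta,\theta'\in\Theta$, all unit vectors $\zeta$ and all sections $S$,

$$\|\zeta\cdot\nabla_\theta U_\theta\|_S\le K,\qquad\|U_{\theta'}-U_\theta-(\theta'-\theta)\cdot\nabla_\theta U_\theta\|_{\mathcal E}\le\beta,\qquad\mathbb E_j\|\tilde w_j-w_j\|_{S_j}^2\le\varsigma^2.$$

Here $\mathbb E_j$ is the expectation conditional on the steps before step $j$. The constant $\beta$ measures the nonlinearity of the parametrization, and $\varsigma$ is the accuracy of the section solver.

**Theorem 5.** *Assume (A1)–(A3) and $3\le k<n$. Run Algorithm 1 with $\eta=1/(32K^2)$. Then*

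$$\mathbb E\|u-\widehat U\|_{\mathcal E}^2\le\frac{544}\alpha\left[\inf_{\theta\in\Theta}\Big(\|u-U_\theta\|_{\mathcal E}^2+\frac{K^2|\theta-\theta_0|^2}m\Big)+\beta^2+\frac{\varsigma^2}\alpha\right]. \tag{5.1}$$

*Proof.* Fix $\theta\in\Theta$. Put $\delta=\|u-U_\theta\|_{\mathcal E}+\beta$, $e_j=u-U_{\theta_j}$ and $q_j=\langle w_j,e_j\rangle_{\mathcal E}$. Theorem 3 gives

$$\|w_j\|_{\mathcal E}^2\le8q_j,\qquad\|e_j\|_{\mathcal E}^2\le8q_j/\alpha.$$

The function $(\theta-\theta_j)\cdot\nabla_\theta U_{\theta_j}$ is within distance $\delta$ of $e_j$. Hence

$$\begin{aligned}-2\,\mathbb E_jG_j\cdot(\theta-\theta_j)&\le-2q_j+2\delta\sqrt{8q_j}+2\varsigma\sqrt{8q_j/\alpha}+2\varsigma\delta\\&\le-q_j+17\delta^2+17\varsigma^2/\alpha.\end{aligned}$$

Also $|G_j|\le K\|\tilde w_j\|_{S_j}$, so

$$\eta\,\mathbb E_j|G_j|^2\le\tfrac1{16}\big(\|w_j\|_{\mathcal E}^2+\varsigma^2\big)\le\tfrac12q_j+\tfrac1{16}\varsigma^2.$$

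The projection does not increase the distance to $\theta$. Therefore

$$\mathbb E_j|\theta_{j+1}-\theta|^2\le|\theta_j-\theta|^2+\eta\big(-\tfrac12q_j+17\delta^2+18\varsigma^2/\alpha\big).$$

Summing over $j$ gives

$$\frac1m\sum_{j<m}\mathbb Eq_j\le34\delta^2+\frac{36\varsigma^2}\alpha+\frac{64K^2|\theta-\theta_0|^2}m.$$

Multiply by $8/\alpha$ and use $\delta^2\le2\|u-U_\theta\|_{\mathcal E}^2+2\beta^2$. ∎

**Remark 3.** If the hidden layers are fixed, at any depth, then $\beta=0$ and $\Theta$ may be the whole parameter space. In that case (5.1) is a Céa estimate for the computed network, from any initialization, although the network need not satisfy the initial or boundary condition. There is no penalty parameter and no dual approximation error. One explicit $1/m$ term accounts for both sampling and optimization.

Now let all weights of a two-layer network be trained:

$$U_\theta=p^{-1/2}\sum_{i=1}^pa_i\psi_{\omega_i},\qquad\psi_\omega(x,t)=\tanh(\omega\cdot(x,t,1)).$$

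Initially $a_i=0$, and the $\omega_i$ are independent with law $\pi$. Let $B$ bound $|(x,t,1)|$ on $\Omega_T$ and $|\omega|$ on the support of $\pi$. Let $\Theta$ be the ball of radius $R$ about $\theta_0$, and put

$$\mathcal U_R=\Big\{\int\chi(\omega)\psi_\omega\,d\pi(\omega):\ \|\chi\|_\infty\le R\Big\}.$$

**Corollary 6.** *Under the hypotheses of Theorem 5 one may take $K^2=C(1+\epsilon Td)(B+R)^8$, and then*

$$\mathbb E\|u-\widehat U\|_{\mathcal E}^2\le\frac C\alpha\left[\inf_{v\in\mathcal U_R}\|u-v\|_{\mathcal E}^2+(B+R)^{12}\Big(\frac{1+\epsilon T}p+\frac{1+\epsilon Td}m\Big)+\frac{\varsigma^2}\alpha\right].$$

*Here $C$ denotes absolute constants, and the expectation includes the initialization.*

*Proof.* Let $\|v\|_*=\sup_{\Omega_T}(|v|+|\nabla v|)$. For smooth $v$ independent of $E$,

$$\|v\|_{\mathcal E}^2\le(\tfrac32+\epsilon T)\|v\|_*^2,\qquad\|v\|_S^2\le(\tfrac32+\epsilon Td)\|v\|_*^2.$$

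For $|\omega|\le B+R$, the function $\psi_\omega$ and its first two $\omega$-derivatives in unit directions have $\|\cdot\|_*$ at most $L=C(B+R)^3$. On $\Theta$ we have $|a|\le R$. By Cauchy–Schwarz, the first and second $\theta$-derivatives of $U_\theta$ in unit directions are then bounded by $L(1+R)$ and $L(1+R)/\sqrt p$, respectively. This gives the stated $K$, and $\beta^2\le C(1+\epsilon T)(B+R)^{12}/p$.

Let $v\in\mathcal U_R$ have density $\chi$. Keep the initial inner weights and set $a_i=\chi(\omega_i)/\sqrt p$. This defines $\theta\in\Theta$, and $U_\theta$ is an average of $p$ independent functions with mean $v$. Hence

$$\mathbb E\|U_\theta-v\|_{\mathcal E}^2\le(\tfrac32+\epsilon T)R^2L^2/p.$$

Apply (5.1) conditionally on the initialization and take expectations. ∎

## 6. Boundary Norms on Convex Domains

In this section $\Omega$ is bounded and convex, $d\ge3$ and $r=0$.

### 6.1. The Trace Seminorm

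The loss in [3] averages $|\varphi(y)-\varphi(y')|^2/|y-y'|^d$ over pairs of boundary points. For independent uniform points this quotient has infinite variance whenever $\varphi$ is $C^1$ and has nonzero tangential gradient at a smooth boundary point. Indeed, its second moment contains the divergent integral $\int_0s^{4-2d}s^{d-2}ds$.

Sections suggest a different way to sample pairs. Draw $y$ uniformly on $\partial\Omega$, with unit normal $\nu(y)$, and draw an independent uniform plane $E$. Then draw $y'$ uniformly on the boundary curve of $S=\Omega\cap(y+E)$. Put

$$Z=|P\nu(y)|\,|\partial S|\,\frac{|\varphi(y)-\varphi(y')|^2}{|y-y'|^2}.$$

**Theorem 7.** *For $\varphi\in H^1(\Omega)$, we have $D_2(\varphi)\le D(\varphi)\le4D_2(\varphi)$. If $\varphi$ is Lipschitz, then*

$$D(\varphi)\le\frac{4d}\pi|\partial\Omega|\,\mathbb EZ,\qquad0\le Z\le\pi\operatorname{diam}(\Omega)\operatorname{Lip}(\varphi)^2.$$

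The second assertion uses a planar estimate, proved in the appendix.

**Lemma 8.** *Let $S$ be a bounded convex planar domain, and let $h$ be the harmonic extension of a Lipschitz function $\varphi$ on $\partial S$. Then*

$$\int_S|\nabla h|^2\le\frac2\pi\int_{\partial S}\int_{\partial S}\frac{|\varphi(y)-\varphi(y')|^2}{|y-y'|^2}\,ds\,ds'.$$

*Proof of Theorem 7.* The inequality $D_2\le D$ follows as in Theorem 2. For the converse, let $h$ be the harmonic extension of $\varphi$ and $\sigma=\nabla h$. We first find a closed two-form $\Psi\in H^1_{\rm loc}(\Omega)$, viewed as an antisymmetric matrix, such that

$$\sum_j\partial_j\Psi_{ij}=\sigma_i,\qquad\sum_{i<j}\int_\Omega|\nabla\Psi_{ij}|^2\le\int_\Omega|\sigma|^2. \tag{6.1}$$

We use Gaffney's inequality in the following form [7, 18]. On a smooth bounded convex domain, an $L^2$ form with $\mathrm d\Psi,\mathrm d^*\Psi\in L^2$ and zero tangential trace belongs to $H^1$, and $\|\nabla\Psi\|^2\le\|\mathrm d\Psi\|^2+\|\mathrm d^*\Psi\|^2$.

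On a smooth convex $\Omega'\Subset\Omega$, the equation in (6.1) is solvable by the Poincaré lemma, since $\operatorname{div}\sigma=0$. Its solution of least $L^2$ norm is orthogonal to all co-closed two-forms. It is therefore closed and has zero tangential trace, so (6.1) holds on $\Omega'$. Exhaust $\Omega$ by such domains, subtract constant forms, and pass to a weak limit.

For a uniform orthonormal basis $e_1,e_2$ of $E$, set

$$\psi=e_1\cdot\Psi e_2,\qquad\sigma_E=\tfrac12d(d-1)\,(e_1\partial_{e_2}\psi-e_2\partial_{e_1}\psi).$$

This field is tangent to $E$ and divergence free. Put $Y(\omega)=(\partial_\omega\Psi)\omega$, which is orthogonal to $\omega$. Then $\partial_{e_2}\psi=e_1\cdot Y(e_2)$ and $-\partial_{e_1}\psi=e_2\cdot Y(e_1)$. Conditioning on one basis vector gives, for a uniform unit vector $\omega$,

$$\mathbb E\sigma_E=d\,\mathbb EY(\omega)=\sigma,\qquad\mathbb E|\sigma_E|^2=\tfrac12d^2(d-1)\,\mathbb E|Y(\omega)|^2.$$

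Let $Q_{ijl}=\partial_l\Psi_{ij}$. Closedness says that $Q_{ijl}+Q_{jli}+Q_{lij}=0$. Multiplying by $Q_{ijl}$ and summing gives $\sum Q_{ijl}Q_{ilj}=\frac12|Q|^2$. The fourth moments of the sphere now give

$$\mathbb E|Y(\omega)|^2=\frac{|\sigma|^2+\frac32|Q|^2}{d(d+2)}.$$

By (6.1), $\int|Q|^2\le2\int|\sigma|^2$. Hence

$$\frac2d\,\mathbb E\int|\sigma_E|^2\le\frac{4(d-1)}{d+2}\int|\sigma|^2.$$

The argument (2.4) yields $D\le4D_2$.

Finally, apply Lemma 8 on each section. The projection of $\partial\Omega$ onto $E^\perp$ has Jacobian $|P\nu|$, so the coarea formula gives

$$D_2(\varphi)\le\frac d2\cdot\frac2\pi\,|\partial\Omega|\,\mathbb EZ.$$

The bound on $Z$ follows from $|\partial S|\le\pi\operatorname{diam}S$. ∎

**Remark 4.** If $\Omega$ contains a ball of radius $r_0$, then $|\partial\Omega|/|\Omega|\le d/r_0$. By Hoeffding's inequality, the upper bound for $D(\varphi)/|\Omega|$ can thus be estimated to accuracy $\delta$, at fixed confidence, from a number of pairs polynomial in $d$, $1/\delta$, $\operatorname{diam}(\Omega)/r_0$ and $\operatorname{Lip}(\varphi)$. No PDE solve is needed.

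### 6.2. The $H^{2,1}$ Error

The norm $H^{3/2,3/4}$ enters [3] in order to control second derivatives. For the heat equation, planar sections serve the same purpose. Using the Frobenius norm, put

$$|v|_{2,1}^2=\mathbb E\int_{\Omega_T}\big(v_t^2+\epsilon^2|A^{1/2}\nabla^2v\,A^{1/2}|^2\big).$$

**Theorem 9.** *Let $\mathcal F=\partial_t-\epsilon\Delta$, let $u,U\in H^{2,1}(\Omega_T)$, and let $2\le k<d$. Then $e=u-U$ and $w=w[U]$ satisfy*

$$|w-e|_{2,1}^2\le\frac2{k+1}|e|_{2,1}^2.$$

*In particular, $|w|_{2,1}$ and $|e|_{2,1}$ are equivalent with absolute constants. Moreover,*

$$\int_{\Omega_T}\big(e_t^2+\epsilon^2|\nabla^2e|^2\big)\le|e|_{2,1}^2\le\int_{\Omega_T}\Big(e_t^2+\tfrac32\epsilon^2|\nabla^2e|^2+\tfrac12\epsilon^2(\Delta e)^2\Big).$$

*Proof.* Invariance gives $\mathbb EP_{ij}P_{lm}=c_1\delta_{ij}\delta_{lm}+c_2(\delta_{il}\delta_{jm}+\delta_{im}\delta_{jl})$. The identities $\operatorname{tr}P=\operatorname{tr}P^2=k$ determine $c_1$ and $c_2$. With $\gamma=\frac{d-k}{k(d-1)(d+2)}$, one finds for symmetric $Q$ that

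$$\mathbb E|A^{1/2}QA^{1/2}|^2=(1+(d-2)\gamma)|Q|^2+d\gamma(\operatorname{tr}Q)^2,$$

$$\mathbb E\big(\operatorname{tr}((A-I)Q)\big)^2=2d\gamma\big(|Q|^2-d^{-1}(\operatorname{tr}Q)^2\big).$$

Since $d\gamma\le1/k\le1/2$, the first identity proves the last assertion.

On each section, $z=w-e$ has zero initial and boundary data and solves

$$z_t-\epsilon\tfrac dk\Delta_Ez=\epsilon\operatorname{tr}\big((A-I)\nabla^2e\big).$$

Square and integrate over $S\times(0,T)$. The cross term on the left is nonnegative. Since $S$ is convex, $\int_S|\nabla_E^2z|^2\le\int_S(\Delta_Ez)^2$ [11, Ch. 3]. Integrating over the sections gives

$$|z|_{2,1}^2\le2d\gamma\,\epsilon^2\int_{\Omega_T}|\nabla^2e|^2.$$

It remains to note that

$$\frac{2d\gamma}{1+(d-2)\gamma}=\frac{2(d-k)}{d(k+1)-2}\le\frac2{k+1}.\qquad∎$$

## 7. Discussion and Outlook

For the Dirichlet problems considered here, random sections of fixed dimension carry both the size of a network's error and a direction that reduces it. Three random directions suffice. By Theorem 4, two do not suffice in the energy norm.

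The results have several limits. Work is counted in section solves of accuracy $\varsigma$. We have not bounded the cost of discretizing those problems, which must resolve any boundary layers, and we report no experiments. The estimates are mean square statements for Lebesgue measure. Removing the time weight costs a factor $e^{2\lambda T}$, and $\lambda$ generally depends on $\epsilon$ when a gradient term is placed in $c$. The training theorem concerns Algorithm 1, not the descent–ascent method of [3], and it does not cover hidden weights that move far from their initial values.

Neumann conditions remain open, because Lemma 1 does not preserve normal fluxes. Other open problems are bounds uniform in viscosity for drifts of full rank, and the best constant in Theorem 7.

## Appendix A. Proof of Lemma 8

Let $\Phi$ map the unit disc conformally onto $S$, and put $\varrho(z)=(1-|z|^2)|\Phi'(z)|$. Convex conformal maps satisfy the classical bound $|\Phi''(0)|\le2|\Phi'(0)|$ [21]. Composing with automorphisms of the disc shows that $\log\varrho$ is $2$-Lipschitz for the hyperbolic metric $|dz|/(1-|z|^2)$.

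Join $z$ and $z'$ by a hyperbolic geodesic, of length $s_0$. The length of its image is the integral of $\varrho$ along it. Therefore

$$|\Phi(z)-\Phi(z')|\le\int_{\mathbb R}\min\{\varrho(z)e^{2s},\varrho(z')e^{2(s_0-s)}\}\,ds=e^{s_0}\sqrt{\varrho(z)\varrho(z')}.$$

Also

$$e^{s_0}\le2\cosh s_0=\frac{2|1-\bar zz'|}{\sqrt{(1-|z|^2)(1-|z'|^2)}}.$$

Since $\partial S$ is rectifiable, $\Phi$ is absolutely continuous on the circle, and $|\Phi'|$ has radial limits almost everywhere that give the arclength density [21]. Passing to the boundary, we obtain for almost every pair

$$|\Phi(z)-\Phi(z')|^2\le4|z-z'|^2|\Phi'(z)||\Phi'(z')|. \tag{A.1}$$

Conformal invariance and the Douglas formula [8] give

$$\int_S|\nabla h|^2=\frac1{2\pi}\int_{|z|=1}\int_{|z'|=1}\frac{|\varphi(\Phi(z))-\varphi(\Phi(z'))|^2}{|z-z'|^2}\,|dz|\,|dz'|.$$

Insert (A.1) and change variables to arclength on $\partial S$. ∎
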